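# Irreducibility of Batch Learning in Balanced Linear Neural Networks with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batch learning of a balanced three-layer linear network is solvable by a Riccati equation when the inputs are white. We study the learning equation with the actual sample covariance. We treat gradient flow on the squared error in balanced linear networks with at least one hidden layer, at least two inputs, and no more outputs than inputs. For almost all training data and every nonconstant run that converges to the optimum, we prove that the $d$ free entries of the network map, together with all their derivatives in the initial value transversal to the run, are algebraically independent. Thus the Galois groupoid of learning is as large as possible. It follows that the learning curve of such a run cannot be built from linear differential equations of any order, abelian functions, and algebraic differential equations of order less than $d$. The same results hold for the mixed lazy and balanced equation of wide three-layer networks.

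## 1 Introduction

This paper asks how far the dynamics of batch learning can be solved exactly. To study overtraining, Fukumizu ([1]) replaced the sample covariance by a multiple of the identity in the learning equation of a balanced three-layer linear network, and solved the result as a matrix Riccati equation. This solution and the decoupled solutions of Saxe et al. ([2]) underlie much of the present theory of feature learning. Later solutions relax the conditions on the initial weights, but keep the inputs white ([3],[4],[5]).

A finite sample is not white. One may still hope to describe the unapproximated equation exactly, by special functions, by a closed system for a few order parameters, or by a rule that computes a new run from several known runs. The classification of conservation laws ([6]) does not decide these questions.

We give a negative answer to all three, in the algebraic sense of Section 3, for balanced networks of any depth with at least two inputs and no more outputs than inputs. For almost all data, the solution satisfies no algebraic differential relation in time and initial value other than those implied by the learning equation. In the language of Malgrange ([7]), its Galois groupoid is maximal. The conclusions apply to each individual nonconstant run that converges to the optimum.

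The closest mathematical results concern other equations. Katriel ([8]) showed that solutions of generic polynomial systems are not differentially algebraic in the initial value. Casale and Weil ([9]) gave a test for determining the groupoid of second-order equations from an algebraic solution. Jaoui ([10]) proved irreducibility of the kind in Theorem 2 for generic vector fields, using a nonresonant equilibrium that lies on no proper invariant variety of positive dimension. We take these two hypotheses from his work. Section 4 shows that, with one further condition, they determine the whole groupoid in any dimension. Section 5 verifies them for learning equations, which are far from generic vector fields. The idea of permuting eigendirections to exclude invariant varieties is due to Coutinho and Pereira ([11]), and that of generating volume-preserving fields from shears to Andersén ([12]).

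## 2 Learning in multilayer linear networks

A linear network with $L$ inputs and $M$ outputs computes $W\boldsymbol x$, where $W=W_n\cdots W_1$. The three-layer network is the case $n=2$. Let the rows of $X$ and $Y$ be the $N$ training inputs and outputs, and put $\Sigma=X^TX$ and $C=Y^TX$. We assume $\Sigma>0$ and call $(\Sigma,C)$ the *data*. For a true map $W_0$ and an input density $q$ with finite second moments, the errors are

$$\mathrm E_{emp}=\|Y-XW^T\|^2,\qquad \mathrm E_{gen}=\int\|W\boldsymbol x-W_0\boldsymbol x\|^2q(\boldsymbol x)\,d\boldsymbol x. \tag{1}$$

Batch learning is the flow $\dot W_l=-\frac12\partial \mathrm E_{emp}/\partial W_l$. The weights are *balanced* if $W_{l+1}^TW_{l+1}=W_lW_l^T$ for all $l$. In this case the rank $H$ of $W$ is constant, and $W$ obeys ([13],[14])

$$\dot W=\sum_{l=1}^{n}K^{l-1}(C-W\Sigma)P^{n-l},\qquad K=(WW^T)^{1/n},\quad P=(W^TW)^{1/n}. \tag{2}$$

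For $n=2$ this is the equation of [1] before the approximation.

We also treat the equation derived in [15] for wide three-layer networks with Gaussian initial weights:

$$\dot W=(WW^T+g^2I)^{1/2}(C-W\Sigma)+(C-W\Sigma)(W^TW+g^2I)^{1/2}. \tag{3}$$

Here $g>0$ is fixed, $W$ ranges over all $M\times L$ matrices, and we put $H=M$ and $n=2$.

Both equations are Riemannian gradient flows of $\mathrm E_{emp}$ on a state space of dimension

$$d=H(L+M-H).$$

We write $w_1,\dots,w_d$ for the entries of $W$ in its first $H$ rows or first $H$ columns. For almost all data, $\mathrm E_{emp}$ has a unique minimizer $W_*$ on the state space, and its rank is $H$ ([16]).

We use the following assumptions.

(a) $n\ge2$, $L\ge2$, and $1\le H\le M\le L$.

(b) $W(t)$ is a nonconstant solution of eq.(2) or eq.(3) that converges to $W_*$.

We call such a solution a *run*. Every nonconstant solution of eq.(3) is a run, because the error is strongly convex and both square roots are at least $gI$.

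"Almost all" refers to Lebesgue measure. If $N\ge L$, the inputs are drawn independently from a density, and the outputs carry nondegenerate Gaussian noise, then $(\Sigma,C)$ has a density. Our results then hold with probability one, in both regular and overrealizable cases.

## 3 Learning curves – Main Results –

A *transversal family* of a run is a family of solutions $W(t,u)$, $u=(u_1,\dots,u_{d-1})$, with $W(t,0)=W(t)$, whose initial values form an analytic hypersurface transversal to the run. The functions $\partial_u^\alpha w_i(t,0)$ measure the sensitivity of the run to its initialization. The learning equation expresses every derivative involving $t$ through them.

**Theorem 1 (Absence of relations).** *Assume (a). For almost all data, for every run and every transversal family, the functions*

$$t\mapsto\partial_u^\alpha w_i(t,0),\qquad 1\le i\le d,\quad\alpha\in\mathbb Z_{\ge0}^{d-1}, \tag{4}$$

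*are algebraically independent over $\mathbb C$.*

By a *differential field* we mean a field of meromorphic functions on a disc centered on the positive time axis, containing $\mathbb C$ and closed under $d/dt$. Extending the notion used for the Painlevé equations ([9],[17]), we call a function *reducible* if it lies in the top of a finite tower $\mathbb C=\mathcal K_0\subset\dots\subset\mathcal K_m$ of differential fields in which each step is of one of two kinds.

1. The step has transcendence degree less than $d$. This includes solving any algebraic differential equation of order less than $d$ whose coefficients have already been obtained.
2. The step is strongly normal in the sense of Kolchin ([18]). This includes adjoining all solutions of a linear differential equation of any order, and substituting known functions into abelian functions.

The Riccati solution of [1] is reducible, since it is rational in the entries of a matrix exponential and its integral.

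**Theorem 2 (Irreducibility of learning curves).** *Assume (a). For almost all data, the following hold.*

*(i) For every run and every differential field $\mathcal K$, the functions $w_1,\dots,w_d$ are either algebraically independent over $\mathcal K$ or all algebraic over $\mathcal K$.*

*(ii) If a polynomial $f$ is nonconstant on the state space, then $f(W(t))$ is not reducible for any run. In particular, neither $\mathrm E_{emp}(t)$ nor $\mathrm E_{gen}(t)$ is reducible.*

*(iii) For every $m$ and almost every $m$-tuple of initial values in the basin of $W_*$, the $md$ coordinate functions of the $m$ runs are algebraically independent over $\mathbb C$.*

Apply (i) to the field generated by $\mathrm E_{gen}$ and its derivatives. It shows that every closed autonomous algebraic system that determines $\mathrm E_{gen}$ along a run needs at least $d$ variables. Part (iii) excludes an algebraic superposition rule such as Riccati equations have.

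## 4 A criterion for the absence of relations

We call a germ of a complex submanifold *algebraic* if its Zariski closure has the same dimension. Equivalently, it is the graph of holomorphic algebraic functions. We use the standard facts that derivatives of algebraic power series and their restrictions to coordinate subspaces are algebraic, and that a smooth intersection of algebraic germs is algebraic.

### 4.1 Statement

Let $v$ be a regular vector field on a smooth irreducible complex affine variety $\mathcal X$ of dimension $d\ge2$, and let $p$ be a zero of $v$. The first hypothesis is:

**(H1)** The eigenvalues $-\lambda_1,\dots,-\lambda_d$ of $v$ at $p$ are real, negative, and linearly independent over $\mathbb Q$.

By Poincaré's theorem ([19]), there are holomorphic coordinates $z$ on a polydisc $\Delta$ about $p$ in which

$$v=-\sum_i\lambda_iT_i,\qquad T_i=z_i\partial_i,\quad \partial_i=\partial/\partial z_i .$$

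The linearization extends holomorphically to small holomorphic perturbations of $v$. For $J\subset\{1,\dots,d\}$, put $S_J=\{z_i=0\text{ for }i\notin J\}$. The other hypotheses are:

**(H2)** $S_J$ is not algebraic when $0<|J|<d$.

**(H3)** There is a zero $p'$ of $v$ that lies on no invariant algebraic hypersurface and satisfies $\operatorname{div}v(p')\ne\operatorname{div}v(p)$.

A *frame* is a germ of a biholomorphism $\psi$ from $(\mathbb C^d,0)$, with coordinates $(u_0,u)$, into $\mathcal X$ that takes $\partial/\partial u_0$ to $v$. It is determined by its restriction to $u_0=0$, which can be any parametrized hypersurface transversal to $v$.

The $k$-jets of frames form a smooth irreducible variety $F_k$. It is a principal bundle over $\{v\neq0\}$, with the group $\Gamma_k$ of $k$-jets of invertible maps $(u_0+f(u),h(u))$ that fix $0$. The flow of $v$ acts on $F_k$ by composition and commutes with $\Gamma_k$. Below, a "dense" orbit means a Zariski dense one.

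**Proposition 3.** *Under (H1)–(H3), every point of $\Delta\setminus\{p\}$ has a dense orbit in $\mathcal X$. Every element of $F_k$ over a point with dense orbit has a dense orbit in $F_k$.*

The rest of this section is the proof.

### 4.2 Orbit closures

Take a point of $\Delta\setminus\{p\}$. The Zariski closure of its orbit is irreducible and invariant, has positive dimension, and contains $p$. By (H1), the flow in imaginary time is topologically dense in the compact torus acting on the coordinates $z$. The ideal of the closure at $p$ is therefore generated by monomials, so its germ is a union of algebraic sets $S_J$. By (H2), the closure is $\mathcal X$. This proves the first assertion.

We shall repeatedly use one observation. A point with dense orbit enters every nonempty Zariski open set in arbitrarily short time. Hence it has every generic property that the flow preserves.

Choose $o\in\Delta$ with all coordinates nonzero. Let $\Psi$ be a frame at $o$ in which the functions $\log z_i$ are affine. Let $Z_k\subset F_k$ be the Zariski closure of the orbit of $j^k\Psi$, and let $G_k\subset\Gamma_k$ be the stabilizer of $Z_k$.

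**Lemma 4.** *Over a point with dense orbit, the fiber of $Z_k$ is a single $G_k$-orbit, and each of its elements has a dense orbit in $Z_k$. At these elements $Z_k$ is smooth and $Z_k\to\mathcal X$ is a submersion. The maps $Z_{k+1}\to Z_k$ are submersions there and are surjective on these fibers.*

*Proof.* Among the irreducible closed invariant subvarieties of $F_k$ that dominate $\mathcal X$, take one, $Z$, of least dimension. By the observation, its fiber over a point with dense orbit is nonempty. By minimality, each element $\psi$ of that fiber has orbit closure $Z$. If also $\psi\gamma\in Z$ with $\gamma\in\Gamma_k$, then $Z\gamma$ is the orbit closure of $\psi\gamma$, so $Z\gamma=Z$. Some translate of $Z$ contains $j^k\Psi$ and hence equals $Z_k$. The remaining properties are generic and are preserved by the flow. ∎

A vector field $\xi$ that commutes with $v$ lifts to a field $\tilde\xi$ on $F_k$. This identifies the $k$-jets of such fields at $x$ with the tangent space of $F_k$ at any element over $x$.

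For $x\in\Delta\setminus\{p\}$, let $\mathfrak m_x$ be the space of formal fields at $x$ that commute with $v$ and whose lifts are tangent to every $Z_k$ along the fiber over $x$. It is closed in the formal topology. By Lemma 4, its $k$-jets fill the tangent space of $Z_k$. It suffices to show that $\mathfrak m_o$ contains every formal field commuting with $v$, for then $Z_k=F_k$.

**Lemma 5.** *The space $\mathfrak m_x$ is a Lie algebra, and its values at $x$ fill the tangent space of $\mathcal X$. For holomorphic fields, membership in $\mathfrak m_x$ is preserved by analytic continuation in $\Delta\setminus\{p\}$. Each $T_i$ belongs to every $\mathfrak m_x$.*

*Proof.* Let $\mathcal I$ be the union of the ideals of the $Z_k$. Let $\gamma$ be a formal field on $(\mathbb C^d,0)$ that commutes with $\partial/\partial u_0$. Differentiating frames along $\gamma$ defines a derivation $D_\gamma$ of the regular functions on the $F_k$, which raises $k$ by at most one. The map $\gamma\mapsto D_\gamma$ respects brackets, and $D_\gamma$ commutes with every lift $\tilde\xi$.

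By Lemma 4, there is a formal frame $\psi$ at $x$ all of whose jets lie in the $Z_k$. We have $\psi_*\gamma\in\mathfrak m_x$ exactly when $D_\gamma$ is tangent to every $Z_k$ at $\psi$. Tangency then holds along the dense orbit of $\psi$. Hence

$$\mathfrak m_x=\psi_*\mathfrak g,\qquad \mathfrak g=\{\gamma:D_\gamma\mathcal I\subset\mathcal I\},$$

and $\mathfrak g$ is a Lie algebra.

The variety $Z_k$ contains the orbit of $j^k\Psi$ under the compact torus, so $T_i\in\mathfrak m_o$. In the frame $\Psi$, the $T_i$ span the constant fields. Thus $\mathfrak g$ contains the constant fields, and the values of $\mathfrak m_x$ fill the tangent space. Write $D_0,\dots,D_{d-1}$ for the derivations given by the coordinate fields.

Since the $D_l$ preserve $\mathcal I$, the $k$-jet of $\psi$ at a variable point is a formal section of $Z_k$. If $\xi\in\mathfrak m_x$ is holomorphic and $f\in\mathcal I$, then

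$$(D^\alpha\tilde\xi f)(\psi)=(\tilde\xi D^\alpha f)(\psi)=0\quad\text{for all }\alpha .$$

So the component of $\tilde\xi$ normal to $Z_k$ vanishes along this formal section. This component is $G_k$-invariant, and hence is a holomorphic section of a vector bundle over $\Delta\setminus\{p\}$. It vanishes to infinite order at $x$, so it vanishes along every continuation of $\xi$. In particular $T_i\in\mathfrak m_x$ for all $x$. ∎

### 4.3 Shears

Fix $i\neq j$, and let $x\ne p$ lie on the $z_j$-axis. The operators $\operatorname{ad}T_l$, $l\ne j$, act diagonalizably on each jet space at $x$. Therefore $\mathfrak m_x$ contains the weight components of its elements.

Take an element whose value at $x$ is $\partial_i$. Its component with the weight of $\partial_i$ has the form $f(z_j)\partial_i$ with $f\neq0$. Commutation with $v$ forces $f$ to be a multiple of $z_j^{\lambda_i/\lambda_j}$. Continuing to $o$, we obtain

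$$z_j^{\lambda_i/\lambda_j}\,\partial_i\in\mathfrak m_o\qquad(i\ne j). \tag{5}$$

Let $\mathfrak c$ be the algebra of formal fields at $o$ that commute with $v$ and have constant divergence with respect to $dz=dz_1\cdots dz_d$. Put $c=-\sum\lambda_i\neq0$.

In the frame $\Psi$, a field commuting with $v$ has the form $f(u)v+\bar\xi$, where $\bar\xi$ is a field in the variables $u$. Its divergence is $cf+\operatorname{div}\bar\xi$. Hence every $\bar\xi$ has exactly one divergence-free extension, and these extensions together with $v$ span $\mathfrak c$.

**Lemma 6.** $\mathfrak c\subset\mathfrak m_o$.

*Proof.* For $\mu\in\mathbb C^d$ with $\mu\cdot\lambda=0$, put

$$\xi_{ij}(\mu)=z^\mu\big((\mu_j+1)T_i-(\mu_i+1)T_j\big).$$

Up to the factor $z(o)^\mu$, each jet of this field at $o$ is polynomial in $\mu$. So membership in $\mathfrak m_o$ is a Zariski closed condition on $\mu$. We show that it always holds.

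First let $\mu,\nu$ be supported in $\{i,j\}$. Such exponents form a line. The bracket $[\xi_{ij}(\mu),\xi_{ij}(\nu)]$ is $\xi_{ij}(\mu+\nu)$ times

$$\pm\big((\mu_i+1)(\nu_j+1)-(\mu_j+1)(\nu_i+1)\big),$$

which is nonzero when $\mu\neq\nu$. Eq.(5) supplies two exponents $\mu$ and $\nu=-(\lambda_j/\lambda_i)\mu$. Repeated brackets give $\nu+m\mu$ for all $m\ge0$, and hence the whole line. This settles $d=2$.

Let $d\ge3$. For distinct $i,j,l$ and $\nu$ supported in $\{j,l\}$, we have

$$[\xi_{jl}(\nu),z^\alpha\partial_i]=\big((\nu_l+1)\alpha_j-(\nu_j+1)\alpha_l\big)z^{\alpha+\nu}\partial_i .$$

Start from eq.(5), and apply this once for each $l\notin\{i,j\}$ with general $\nu$. By Zariski closure, we obtain all fields $z^\alpha\partial_i$ with $\alpha_i=0$ and $\alpha\cdot\lambda=\lambda_i$. Two such fields satisfy

$$[z^\alpha\partial_i,z^\beta\partial_j]=-\xi_{ij}(\mu),\qquad z^\mu=z^{\alpha+\beta}/(z_iz_j).$$

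Every $\mu$ arises in this way: choose $\alpha_j=\mu_j+1$, and use a third coordinate to arrange $\alpha\cdot\lambda=\lambda_i$.

For fixed $\mu$, the $\xi_{ij}(\mu)$ span the divergence-free fields of the form $z^\mu\sum b_lT_l$. These are the extensions of $z^\mu$ times the constant fields in $u$. Up to constants, the functions $z^\mu$ are all the exponentials of linear forms in $u$, and they span every jet space. Since $\mathfrak m_o$ is closed and contains $v$, it contains $\mathfrak c$. ∎

### 4.4 The divergence

Suppose that $\mathfrak m_o=\mathfrak c$. Choose a rational volume form $\Omega$ that is regular and nonzero at $o$ and $p'$, and put $\eta=d\log(dz/\Omega)$. Then

$$d\eta=0,\qquad \operatorname{div}_\Omega v+\eta(v)=c. \tag{6}$$

We show that $\eta$ is algebraic. On 2-jets of frames near $o$, consider

$$I(\psi)=d\log\frac{\psi^*dz}{du_0\,du}\Big|_0=d\log\frac{\psi^*\Omega}{du_0\,du}\Big|_0+\psi^*\eta\big|_0 .$$

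Fields of constant divergence preserve $I$. Lemma 6 applies at every point near $o$, so by dimension their lifts span the tangent spaces of $Z_2$ there. Thus $I$ is locally constant on $Z_2$. The first term on the right is rational on $F_2$. Restricting to an algebraic local section of $Z_2$ shows that $\eta$ is algebraic.

Averaging the branches of $\eta$ gives a rational form $\bar\eta$ that satisfies eq.(6). Its Lie derivative $\mathcal L_v\bar\eta=d(\bar\eta(v))$ is regular near $p'$. Along a hypersurface that is not invariant, $\mathcal L_v$ raises the order of a pole. So every polar hypersurface of $\bar\eta$ through $p'$ is invariant, and by (H3) there is none. Eq.(6) at $p'$ now gives $\operatorname{div}v(p')=c$, contrary to (H3).

Hence the subspace $\operatorname{div}\mathfrak m_o\subset\mathbb C[[u]]$ contains a nonconstant series. For $\gamma\in\mathfrak c$ we have $\operatorname{div}[\gamma,\xi]=\gamma(\operatorname{div}\xi)$, so this subspace is stable under all formal fields in $u$. By differentiating, we find in it a series $f$ for which some $\partial f/\partial u_l$ is a unit. Applying $h\,\partial/\partial u_l$ with arbitrary $h$ gives all of $\mathbb C[[u]]$. Together with Lemma 6, this shows that $\mathfrak m_o$ contains every formal field commuting with $v$. Proposition 3 is proved. ∎

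## 5 Unsolvable dynamics of learning in linear neural networks

We verify (H1)–(H3) for eq.(2). Eq.(3) is treated in Section 5.3.

### 5.1 Rates of convergence

Let $\mathcal X$ be the variety of triples $(U,s,V)$, where $U$ and $V$ are the first $H$ columns of matrices in $SO(M,\mathbb C)$ and $SO(L,\mathbb C)$, and $s_1^{2n},\dots,s_H^{2n}$ are distinct and nonzero. Put

$$W=U\operatorname{diag}(s_i^n)V^T,\qquad K=U\operatorname{diag}(s_i^2)U^T,\qquad P=V\operatorname{diag}(s_i^2)V^T.$$

The map to $W$ is a local biholomorphism into the matrices of rank $H$. Thus eq.(2) defines a regular field $v$ on the smooth irreducible variety $\mathcal X$.

At the minimizer, $R=C-W_*\Sigma$ satisfies $RW_*^T=0$ and $W_*^TR=0$. After orthogonal changes of the input and output coordinates, we have rectangular diagonal matrices

$$W_*=\operatorname{diag}(a_1^n,\dots,a_H^n,0,\dots,0),\qquad R=\operatorname{diag}(0,\dots,0,r_{H+1},\dots,r_M).$$

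We take $\theta=(a,r,\Sigma)$ as the parameter, with $C=W_*\Sigma+R$. Let $p\in\mathcal X$ be the point with $s=a$ and the standard $U,V$.

Call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost all data have a representation with generic $\theta$. Indeed, the data depend smoothly on $\theta$ and the two orthogonal matrices. By Sard's theorem, a set of data of positive measure has a preimage of positive measure.

Put $a_j=0$ for $j>H$, and $m_{ij}=\sum_{l=0}^{n-1}a_i^{2l}a_j^{2(n-1-l)}$. The linearization at $p$, on the entries with $\min(i,j)\le H$, is

$$\delta\dot W_{ij}=-m_{ij}(\delta W\,\Sigma)_{ij}+c_{ij}\,\delta W_{ji}. \tag{7}$$

Here $c_{ij}=c_{ji}=a_i^{n-2}r_j$ for $i\le H<j\le M$, and the last term is absent otherwise. We call the negatives of the eigenvalues *rates*.

For $\Sigma=\operatorname{diag}(\sigma_j)$, the rates are, with $i\le H$,

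$$\begin{aligned}\lambda_{ij}&=m_{ij}\sigma_j &&(j\le H\text{ or }j>M),\\ \lambda_{ij}^\pm&=\tfrac12a_i^{n-2}\Big(a_i^n(\sigma_i+\sigma_j)\pm\sqrt{a_i^{2n}(\sigma_i-\sigma_j)^2+4r_j^2}\Big)&&(H<j\le M).\end{aligned} \tag{8}$$

These functions are linearly independent over $\mathbb Q$. The radicands are distinct irreducible polynomials over $\mathbb Q$, so $\lambda^+_{ij}$ and $\lambda^-_{ij}$ must have equal coefficients in any linear relation. The monomials $a_i^{2n-2}\sigma_j$ with $i\neq j$ then eliminate all terms except the $\lambda_{ii}$, which are independent.

Fix a real parameter $\theta_0$ with diagonal $\Sigma$, with algebraically independent positive $a_i,r_j,\sigma_j$, and with $r$ small enough that all rates are positive. Near $\theta_0$ the rates are distinct holomorphic functions of the full parameter $\theta$. We label them by eq.(8), and regard $J$ as a set of rates.

The Taylor coefficients of $v$ at $p$, in the coordinates $w_i$, lie in $\mathbb Q(\theta)$. Linear independence of the rates, formal linearization, and algebraicity of $S_J$ are therefore statements over the algebraic closure of $\mathbb Q(\theta)$, and they are the same at every generic parameter. In particular, the rates are independent at every generic parameter. At a minimum of a gradient flow they are also real and nonnegative. This proves (H1).

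### 5.2 Invariant manifolds of the optimum

Call $J$ *algebraic* if $S_J$ is algebraic for generic $\theta$. In that case, any $|J|+1$ entries of $W$ satisfy a polynomial relation over $\mathbb Q(\theta)$ on $S_J$. Hence the holomorphic family $S_J(\theta)$ near $\theta_0$ is an algebraic germ in $(W,\theta)$-space. The algebraic sets $J$ are closed under intersection and under conjugation over $\mathbb Q(\theta)$.

For $i\le H$ and $j\ne i$, let $\mathcal P_{ij}$ be the set of rates belonging to the entries $(i,j)$ and $(j,i)$. It has two elements if $j\le M$, and one otherwise.

**Lemma 7.** *Every rate is conjugate over $\mathbb Q(\theta)$ to some $\lambda_{ii}$.*

*Proof.* Consider $\lambda_{ij}$ or $\lambda^\pm_{ij}$ with $j\ne i$. By Gauss's lemma, its monic minimal polynomial $f$ has coefficients in $\mathbb Q[\theta]$.

Restrict to those $\Sigma$ whose only off-diagonal entries are $\Sigma_{ij}=\Sigma_{ji}=\tau$. Eq.(7) then has a block on the entries $(i,i)$ and $(i,j)$, together with $(j,i)$ when $H<j\le M$. The rates of this block are the roots of

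$$(\lambda-m_{ii}\sigma_i)\chi_1(\lambda)-\tau^2m_{ii}m_{ij}\chi_0(\lambda). \tag{9}$$

For two entries, $\chi_1=\lambda-m_{ij}\sigma_j$ and $\chi_0=1$. For three entries, $\chi_1=(\lambda-m_{ij}\sigma_i)(\lambda-m_{ij}\sigma_j)-c_{ij}^2$ and $\chi_0=\lambda-m_{ij}\sigma_i$.

Regard (9) as a quadratic in $\tau$ over the field $\mathbb Q(a,r,\sigma)$ with $\lambda$ adjoined. Its two coefficients are coprime polynomials in $\lambda$, and their ratio has a simple zero at $m_{ii}\sigma_i$. So (9) is irreducible. It shares a root with the restriction of $f$, and therefore divides it. Since the rates are distinct at $\theta_0$, the rate $\lambda_{ii}$ is a root of $f$. ∎

**Lemma 8.** *If $J$ is algebraic and contains $\lambda_{ii}$, then it contains $\mathcal P_{ij}$ for every $j\ne i$.*

*Proof.* Write $i=1$. Restrict $\Sigma$ as in Lemma 7, and regard $\tau$ as a variable with $\dot\tau=0$. By rescaling, assume $a_1=\sigma_1=1$. Put $\sigma=\sigma_j$, which we take irrational, and $b=a_j$, $r=r_j$. Here $r=0$ unless $H<j\le M$, so at most one of $b,r$ is nonzero.

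At $\tau=0$, the axis of $\lambda_{11}$ is the line on which only $W_{11}=s^n$ moves. On this line

$$\dot s=s^{n-1}e,\qquad e=1-s^n.$$

We linearize along it. Put $\phi=\delta W_{1j}$, $\zeta=\delta W_{j1}$, and

$$m=\frac{s^{2n}-b^{2n}}{s^2-b^2},\qquad h=\frac{ns^{2n-2}-m}{s^2-b^2}.$$

From $K^n=WW^T$ and $P^n=W^TW$ we get

$$m\,\delta K_{1j}=s^n\zeta+b^n\phi,\qquad m\,\delta P_{1j}=s^n\phi+b^n\zeta .$$

Substitution in eq.(2) gives

$$\begin{cases}\dot\phi=(A-\sigma m)\phi+B\zeta+me\,\delta\tau,\\ \dot\zeta=(A-m)\zeta+B\phi,\end{cases}\qquad A=\frac{ehs^n}{m},\quad B=\frac{ehb^n}{m}+rs^{n-2}. \tag{10}$$

For $j>M$, the variable $\zeta$ is absent.

The tangent spaces of $\bigcup_\tau S_J(\tau)$ along the line form an algebraic bundle that is invariant under the linearized flow. The sign changes $W_{kl}\mapsto\epsilon_k\epsilon_lW_{kl}$, $\Sigma_{kl}\mapsto\epsilon_k\epsilon_l\Sigma_{kl}$ preserve this bundle. Its component for the character $\epsilon_1\epsilon_j$ is therefore an algebraic invariant subbundle for eq.(10). This subbundle is holomorphic at $s=1$, has rank $1+|J\cap\mathcal P_{1j}|$, and projects onto $\delta\tau$.

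If $\mathcal P_{1j}\not\subset J$, we obtain one of the following objects, algebraic and holomorphic at $s=1$.

1. If $J\cap\mathcal P_{1j}$ is empty, a solution $(\phi(s),\zeta(s))$ of eq.(10) with $\delta\tau=1$.
2. If $J$ contains exactly one of two rates in $\mathcal P_{1j}$, an invariant field of lines for eq.(10) with $\delta\tau=0$.

Their Taylor coefficients at $s=1$ are determined recursively and are algebraic functions of $b$ or $r$. At $b=r=0$, the local exponents of eq.(10) are $\sigma/n$ and $1/n$. Neither these nor their difference is an integer, so the coefficients are regular there. Polynomial relations persist under continuation to $b=r=0$. We may therefore expand in $b$ or $r$, and each coefficient is an algebraic function of $s$.

*Case 1.* At $b=r=0$, the function $f=\phi/s^{n-1}$ satisfies

$$(1-s^n)f'+\sigma s^{n-1}f=1-s^n. \tag{11}$$

Averaging the branches of an algebraic solution gives a rational solution. A pole can occur only at an $n$-th root of unity, and a pole of order $k$ there requires $nk+\sigma=0$. So the solution is a polynomial. Since $\sigma$ is irrational, comparison of leading terms shows that its degree is one. But eq.(11) forces it to vanish at all $n\ge2$ roots of unity, a contradiction.

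*Case 2.* At $b=r=0$, the line is a coordinate axis. Let $\rho$ be the one of $\zeta/\phi$ and $\phi/\zeta$ that vanishes there. It satisfies

$$s^{n-1}e\,\rho'=\kappa m\rho+B(1-\rho^2),\qquad\kappa=\pm(\sigma-1).$$

The leading term of $B$ is $b^nB_1$ with $B_1=(n-1)es^{-2}$, or $rB_1$ with $B_1=s^{n-2}$. The terms of $\rho$ of lower order vanish, because the homogeneous equation has no nonzero solution holomorphic at $s=1$. The coefficient $\rho_1$ of $b^n$ or $r$ satisfies

$$\big(e^{\kappa/n}\rho_1\big)'=e^{\kappa/n-1}s^{1-n}B_1,$$

where $e^{\kappa/n}$ means $(1-s^n)^{\kappa/n}$. Up to a nonzero factor from the choice of branch, the right side has residue $-(n-1)\kappa/n$ or $1$ at $s=0$. If $\rho_1$ were algebraic, the left side would be the derivative of a Puiseux series, which has no term in $s^{-1}$. This is a contradiction. ∎

We now prove (H2). Let $\mathcal J$ be the union of the minimal nonempty algebraic sets. It is stable under conjugation, so by Lemma 7 it contains some $\lambda_{ii}$.

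The monic polynomial with roots $\mathcal J$ has coefficients in $\mathbb Q[\theta]$. It is unchanged by permutations of the indices $1,\dots,H$, because these are symmetries of the family of equations. Restricting to diagonal $\Sigma$, we see that $\mathcal J$ contains every $\lambda_{ii}$.

Let $J_i$ be a minimal set containing $\lambda_{ii}$. For $i\neq1$, Lemma 8 gives $J_1\cap J_i\supset\mathcal P_{1i}$, so $J_1=J_i$ by minimality. By Lemma 8 again, $J_1$ contains all the rates. Thus the full set is minimal, which is (H2).

### 5.3 Proof of Theorem 1

It remains to check (H3). By the first paragraph of Section 4.2, which uses only (H1) and (H2), no invariant hypersurface passes through $p$. This statement is preserved by automorphisms of $\mathbb C$, so it holds at every generic complex parameter.

Let $Q=\operatorname{diag}(-1,-1,1,\dots,1)\in SO(L)$. The automorphism $V\mapsto QV$ of $\mathcal X$ carries the equation with data $(\Sigma,C)$ to the equation with data $(Q\Sigma Q,CQ)$. The latter has a generic parameter $\theta'$, in which

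$$a_i'=\exp(\pi\sqrt{-1}/n)\,a_i\qquad(i\le\min(2,H))$$

and the other entries change at most in sign. Let $p'$ be the preimage of the corresponding zero. No invariant hypersurface passes through $p'$.

By eq.(7), $\operatorname{div}v(p)=-\sum m_{ij}\Sigma_{jj}$. In passing to $p'$, the nonzero coefficient of $a_1^{2n-2}\Sigma_{11}$ is multiplied by $\exp(-2\pi\sqrt{-1}/n)\neq1$. Since $\theta$ is generic, the two divergences differ. This proves (H3) for eq.(2).

For eq.(3), replace the singular values $s_i^2$ by $s_i^2-g^2/(4s_i^2)$. Put $k_i=s_i^2+g^2/(4s_i^2)$ and

$$K=U\operatorname{diag}(k_i)U^T,\qquad P=gI+V\operatorname{diag}(k_i-g)V^T.$$

Take for $\mathcal X$ the set where $(U,s,V)\mapsto W$ is a local biholomorphism. For almost all data, the entries of $\theta$ can be taken algebraically independent over $\mathbb Q(g)$. Multiplying $W,C,g$ by a common factor only rescales time. With a transcendental factor, we may thus assume that $(\theta,g)$ is generic.

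All Taylor coefficients are rational in $(\theta,g)$ and regular at $g=0$, where eq.(3) becomes eq.(2). A rational linear relation among the rates, a proper nonempty algebraic set $J$, or an equality of the two divergences would each restrict to $g=0$, where we have excluded them. The construction of $p'$ is unchanged. Hence (H1)–(H3) hold for eq.(3) also.

Finally, for large $t$ a run lifts to $\Delta\setminus\{p\}$, and the frames $(u_0,u)\mapsto W(t+u_0,u)$ form an orbit in $F_k$. By Proposition 3 this orbit is dense. The quantities $\partial_u^\alpha w_i$ with $|\alpha|\le k$ are a transcendence basis for the functions on $F_k$, so they satisfy no polynomial relation along the orbit. ∎

### 5.4 Proof of Theorem 2

Shrinking the disc, we lift the run to a curve $y(t)$ in $\mathcal X$. Proposition 3 applies to every complex frame at every point of this curve.

(i) The use of jets here follows Pillay and Ziegler ([20]). Suppose that $y$ has transcendence degree $\ell$ over $\mathcal K$, with $0<\ell<d$. Its ideal in $\mathcal K[\mathcal X]$ has nonzero generators $f_1,\dots,f_\nu$ and is stable under $\partial_t+v$. For a general time $t_1$, all coefficients involved are regular, and $\mathcal Y=\{f_i(t_1,\cdot)=0\}$ is smooth of dimension $\ell$ at $y(t_1)$.

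Suppose that its tangent space were spanned by $v$ for all such $t_1$. Then each $vf_i$ would vanish at $y$ and lie in the ideal. So $\mathcal Y$ would be invariant and would contain the dense orbit, which is impossible.

We can therefore choose a curve in $\mathcal Y$ through $y(t_1)$, with parameter $u_1$, that is not tangent to $v$. Let $y(t,u_1)$ be the solutions passing through it at time $t_1$. Along each solution the $f_i$ obey a homogeneous linear differential system, so they remain zero.

Write $f_1=\sum_lb_l(t)h_l$, with $h_l\in\mathbb C[\mathcal X]$ linearly independent. The Wronskian of the $h_l(y(t,u_1))$ with respect to $u_1$ then vanishes for all $t$. This Wronskian is a regular function on jets of curves in $\mathcal X$. It is not identically zero, since the $h_l$ are linearly independent along the run itself. Extend the curve to a transversal hypersurface. By Proposition 3, the jets of $u_1\mapsto y(t,u_1)$ at $0$ are dense among all jets of curves, a contradiction.

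(ii) Suppose that $f(W(t))\in\mathcal K_m$. Then $y$ has transcendence degree less than $d$ over $\mathcal K_m$, so it is algebraic over $\mathcal K_m$ by (i). Again by (i), there is a step such that $y$ has transcendence degree $d$ over $\mathcal K_i$ and is algebraic over $\mathcal K_{i+1}$. This step must be strongly normal.

In a strongly normal extension, the derivations over the base that commute with $d/dt$ span all derivations over the base ([18]). They extend to the finite extension $\mathcal K_{i+1}(y)$. Since $d\ge2$, one of them, $D$, has $Dy$ not parallel to $v(y)$.

The series $\sum_ku_1^kD^ky/k!$ is a formal family of solutions. To any finite order it agrees with a part of a transversal family. By Proposition 3, the functions $D^kw_j$ are all algebraically independent. But they lie in $\mathcal K_{i+1}(y)$, which has finite transcendence degree over $\mathbb C$. This is a contradiction.

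(iii) We use induction and Fubini's theorem. Fix $m-1$ algebraically independent runs, and let $\mathcal K$ be the differential field they generate. By (i), it suffices to show that the initial values of runs algebraic over $\mathcal K$ form a null set.

Otherwise, on a set of positive measure, each $w_j$ satisfies a polynomial relation of bounded degree with the coordinates of the fixed runs. This is the vanishing of a Wronskian in $t$, which is an analytic condition on the initial value. It therefore holds on an open set, and the relations can be chosen with coefficients meromorphic in the initial value.

Differentiate relations of least degree in $w_j$. At a general initial value, this shows that all the functions (4) are algebraic over $\mathcal K$. Since $\mathcal K$ has finite transcendence degree, Theorem 1 is contradicted. ∎

## 6 Conclusion

We determined the algebraic differential relations of batch learning in balanced linear networks, and in the wide-network equation (3), under assumption (a) and for almost all data. There are none beyond the learning equation. The learning curve of each run is irreducible of order $H(L+M-H)$. Thus the passage to a white covariance in [1] turns an equation with maximal Galois groupoid into a solvable one, however small the change in the covariance is.

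These results concern exact descriptions. They do not limit asymptotic approximations or series expansions. Networks of finite width with general unbalanced weights are not covered, and their nonisolated minima would require a different criterion.
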